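# Approximating Layered Graph Security Games When the Defender Can Shadow the Attacker

Claude

*Autonomous unpublished manuscript*

## Abstract

In a layered graph security game, an attacker and a defender each choose one of exponentially many paths. Under binary utilities, a single interdiction defeats the attacker. We study such games when interdiction takes place within a layer and the defender can *shadow* the attacker: from any position where she can interdict a path, she can reach every later such position. This includes finite-horizon pursuit of an invisible evader on any common map, even a directed or time-varying one, with capture at a shared vertex. For equal target values and $L$ layers, we give a deterministic polynomial-time algorithm that approximates the equilibrium interdiction probability within a factor $O(\log^2 L)$. It also returns strategies for both players that certify the estimate. For arbitrary nonnegative target values, we obtain a guarantee that uses additional patrols. Without shadowing, no polylogarithmic approximation is possible in polynomial time unless P = NP. With shadowing, the attacker's best response remains equally hard, so the game is easier to approximate than its best responses. Finally, we disprove the conjecture of Černý, Ling, Kroer and Iyengar on Markovian equilibria.

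## 1 Introduction

Many security problems pit one moving agent against another. A patrol searches for an intruder, or a raiding party tries to intercept a convoy, and neither side sees the other before they meet. Černý et al. [2024] introduced *layered graph security games* (LGSGs) to model such problems. If each interdiction is penalized separately, payoffs depend only on the players' flows, and a linear program solves the game. In most applications the first interdiction ends the game. For these *binary utilities*, they showed that flows no longer suffice and that equilibria and best responses are NP-hard to compute. Their solver uses mixed integer programs and has no polynomial running time bound.

This leaves two questions. Which structure in a game makes good strategies efficiently computable? Can those strategies be as compact as flows? Černý et al. conjectured that Markovian equilibria exist when the players share one graph, all targets have value one, and interdiction means using the same edge.

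We show that the conjecture is false, but that a class containing these games answers both questions approximately. The relevant property is that the defender can follow the attacker. We quantify it by a parameter $\omega$, the *shadow width*, which equals one in the conjecture's setting.

The paper makes four contributions, all for binary utilities and interdiction within a layer. (i) For equal target values and fixed $\omega$, we compute in polynomial time strategies for both players whose guaranteed interdiction probabilities differ by a factor $O(\omega\log^2L)$. The factor does not depend on the size of the map (Corollary 1). (ii) For arbitrary nonnegative target values and fixed $\omega$, we compute a patrol such that $O(\omega\log^2L\log(1/\epsilon))$ independent copies match the optimal single patrol, up to $2\epsilon$ times the largest target value (Corollary 2). (iii) Unless P = NP, no guarantee like (i) holds for unrestricted games, or for the attacker's best response when $\omega=1$ (Proposition 1). (iv) We refute the conjecture with a graph on 16 vertices (Proposition 2). Our patrols are nevertheless almost Markovian, since they remember only their next waypoint.

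## 2 Related Work

**Security and interdiction games.** Washburn and Wood [1995] use minimum cuts to solve the game between a moving evader and one static inspector. When both sides move, Zhang et al. [2017] and Černý et al. [2024] prove NP-hardness and use double oracle methods. To our knowledge, the best previous polynomial-time guarantee for our class is the factor $L-1$ obtained by substituting linear utilities for binary ones.

**Pursuit-evasion games.** Our setting contains a discrete, finite-horizon version of the princess and monster game [Isaacs, 1965]. Adler et al. [2003] show that a hunter can catch an invisible rabbit in $O(n\log n)$ expected steps on any connected undirected graph with $n$ vertices. That is a worst-case bound. We compare against the optimum of the given instance, including its directions, starting positions, exits and deadline.

**Submodular orienteering.** The defender's best response to an explicit mixed strategy maximizes a coverage function over paths. Chekuri and Pál [2005] give a logarithmic approximation in quasi-polynomial time. Polynomial-time approximations appear in Rohwedder and Zenklusen [2026], who also study compact policies, in Rohwedder [2026], and in the preprint [arXiv:2612.31745]. These works optimize against a given objective. Our patrol must work against exponentially many attacker paths, and the worst of them is hard to find even approximately.

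**Techniques.** Proposition 3 is a version of the known comparison between the capacity of a Markov chain and that of its symmetrization [Gaudillière and Landim, 2014, Lemma 2.5]. The clock in Section 4.2 adapts the classical parametrization of a curve by its 2-variation. The outer loop of our algorithm is an approachability argument [Blackwell, 1956], used in the spirit of the cut-matching game [Khandekar et al., 2009]. The main new step is Proposition 6, which relates electrical energy to a linear game for the attacker.

## 3 Layered Graph Security Games and Shadowing

The vertices of an LGSG are partitioned into layers $\mathcal V^1=\{s\},\mathcal V^2,\dots,\mathcal V^L$, where $L\ge2$. The attacker and the defender have graphs $\mathcal G_a$ and $\mathcal G_d$, whose edge sets $\mathcal E_a$ and $\mathcal E_d$ join each layer to the next. They simultaneously choose paths $p_a$ and $p_d$ from $s$ to the last layer, and each has at least one such path. Each vertex of the last layer is a *target* with a nonnegative rational value. We write $r(p_a)$ for the value of the target of $p_a$, and $N$ for the length of the input.

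### 3.1 Player Utilities

Throughout, interdiction is *local*. Each attacker edge $e$ entering layer $\ell$ has a set $I(e)\subseteq\mathcal V^\ell$, and $p_d$ interdicts $p_a$ if it visits a vertex of
$$S(p_a)=\bigcup_{e\in p_a}I(e).$$
The game is zero-sum, and the attacker has the binary utility
$$u(p_d,p_a)=r(p_a)\cdot\mathbb 1[p_d\text{ does not interdict }p_a].$$

For interdiction at a shared vertex, $I(e)$ consists of the head of $e$. Černý et al. use a function $R(e_d,e_a)\in\{0,1\}$ on pairs of edges. If $R$ vanishes on edges from different layers, subdividing every edge puts the game in our form. The first half of $e_a$ is assigned the midpoints of all $e_d$ with $R(e_d,e_a)=1$, and the second half is assigned the empty set.

### 3.2 Nash Equilibrium

A mixed strategy is a distribution over paths, and a Nash equilibrium (NE) is a pair of minimax strategies. When $r\equiv1$, we write $c$ for the equilibrium interdiction probability, so the game has value $1-c$. A strategy is *Markovian* if the distribution of its next edge depends only on its current vertex.

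**Example 1.** Let $r\equiv1$, and let interdiction mean sharing an edge. Both players use the graph formed by the three *lanes* and nine *transfers*
$$\text{lane }i:\ (s,a_i,b_i,b_i',a_i',s'),\qquad \text{transfer }(i,j):\ (s,a_i,h,h',a_j',s'),$$
where $i,j\in\{1,2,3\}$. These are all of its paths. Distinct lanes share no edge. Transfer $(i,j)$ shares an edge with lane $k$ exactly when $k\in\{i,j\}$. Any two transfers share $(h,h')$.

An attacker who takes a uniformly random lane is interdicted with probability at most $2/3$. A defender who mixes uniformly over transfers $(1,2),(2,3),(3,1)$ interdicts each lane with probability $2/3$ and each transfer with probability 1. Hence $c=2/3$.

### 3.3 Shadow Width and Applications

Let $V$ be the set of vertices other than $s$ that lie on some defender path. We remove all other vertices from the sets $I(e)$, which does not change the game. We add a dummy sink $t$ after the last layer, and put $\bar V=V\cup\{s,t\}$ and $n=|\bar V|$.

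For distinct $v,w\in\bar V$, write $v\prec w$ if the defender can travel from $v$ to $w$. In particular, $s\prec v\prec t$ for all $v\in V$. Chains and antichains refer to this partial order.

**Definition 1.** The *shadow width* of the game is the largest size of an antichain contained in some $S(p_a)$. The game is *shadowable* if every $S(p_a)$ is a chain.

**Nested graphs.** If $\mathcal E_a\subseteq\mathcal E_d$, and interdiction means sharing a vertex or sharing an edge, then the game is shadowable. This covers the setting of the conjecture.

**Games on a physical map.** Suppose that capture requires being at the same location at the same time, and that the defender can make every physical move of the attacker, including waiting. From any position where she meets him, she can copy his later moves. The game is therefore shadowable, whatever the starting positions and whatever internal state the attacker carries. The pursuit-evasion, anti-terrorism and logistical interdiction games of Černý et al. have this property when played on a common map, as in their Manhattan and Bakhmut instances.

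**Delayed shadowing.** Suppose that $|I(e)|\le b$ for all $e$, and that each vertex of $S(p_a)$ precedes every vertex of $S(p_a)$ lying at least $\Delta$ layers later. Then the shadow width is at most $b\Delta$.

## 4 Computing Near-Optimal Strategies in LGSGs

We begin with the limits on efficient algorithms. Proofs omitted from this section are in Appendix A.

**Proposition 1.** *Fix $\eta\in(0,1)$. The following problems are NP-hard, even with $r\equiv1$ and interdiction at shared vertices:*

1. *approximating $c$ within a factor $2^{\log^{1-\eta}N}$ in unrestricted games;*
2. *approximating, within the same factor, the least interdiction probability that the attacker can achieve against an explicitly given defender strategy in a shadowable game;*
3. *deciding whether $c=1$ in a shadowable game.*

By the second part, an algorithm for shadowable games cannot rely on a general best-response oracle. Our main result uses none. Its defender plays a *waypoint strategy*, which is a Markov chain that may skip layers (Section 4.1).

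**Theorem 1.** *Consider an LGSG with binary utilities, local interdiction and nonnegative target values. Given an integer $\omega\ge1$ bounding its shadow width and $\epsilon\in(0,1)$, a deterministic algorithm runs in time $N^{O(\omega)}\operatorname{poly}(1/\epsilon)$ and returns a number $\theta\ge0$, an attacker strategy $x_a$, and a waypoint strategy $g$ with the following properties.*

1. *Against every defender path, $x_a$ earns at least $\theta$ in expectation.*
2. *Every attacker path $p_a$ with $r(p_a)>0$ is interdicted by $g$ with probability at least*
$$\frac1\alpha\left(1-\frac{\theta}{r(p_a)}-\epsilon\right),\qquad\text{where }\alpha=O(\omega\log^2L).$$

The quantity $1-\theta/r(p_a)$ is exactly the interdiction probability that holds $p_a$ to payoff $\theta$. With $\alpha=1$ and $\epsilon=0$, the two properties would describe an NE.

**Corollary 1.** *In the setting of Theorem 1, let $r\equiv1$. In time $N^{O(\omega)}$ one can compute a number $U$, an attacker strategy that is interdicted with probability at most $U$, and a waypoint strategy that interdicts with probability at least $U/(2\alpha)$. Each guarantee holds against every opposing path, so*
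$$U/(2\alpha)\le c\le U.$$
*For any number $k$ of coordinated defenders moving in $\mathcal G_d$, the equilibrium interdiction probability lies between $\min(1,kU)/(4\alpha)$ and $\min(1,kU)$.*

**Corollary 2.** *In the setting of Theorem 1, let $\theta^*$ be the value of the game and $r_{\max}$ the largest target value. Then $\lceil\alpha\ln(1/\epsilon)\rceil$ independent patrols drawn from $g$ hold every attacker path to expected payoff at most $\theta^*+2\epsilon r_{\max}$.*

To prove the theorem, we replace the game by a linear one in which the attacker pays for regions that cover $S(p_a)$. His solution of that game is valid in the original game. The defender's solution is only a vector of prices. We convert these prices into an electrical network, and then convert a sequence of such networks into a patrol.

### 4.1 Flows and Waypoint Strategies

Ordinary flows do not always contain an equilibrium, even when the two graphs coincide.

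**Proposition 2.** *The game of Example 1 has no Markovian NE. Hence Conjecture 1 of Černý et al. [2024] is false.*

*Proof.* An optimal defender interdicts each lane with probability at least $2/3$. No path interdicts more than two lanes, so she uses only transfers $(i,j)$ with $i\ne j$. If her strategy is Markovian, then $i$ and $j$ are independent, and so their supports are disjoint. One of the two supports is a singleton, and that lane is interdicted with probability 1. The probabilities for the other two lanes then sum to 1. One of them is at most $1/2$, a contradiction. ∎

We therefore use flows in the transitive closure of $\mathcal G_d$. A *route* is a sequence $s=v_0\prec v_1\prec\dots\prec v_m=t$. It has $m\le L$ arcs, and we identify it with the indicator vector of those arcs. A *waypoint strategy* is a unit $s$–$t$ flow $g$ on the arcs $(v,w)$ with $v\prec w$.

At waypoint $v$, the defender chooses the next waypoint $w$ with probability $g(v,w)/g(v)$, where $g(v)=\sum_w g(v,w)$. If $g(v)=0$, she chooses $t$. She travels to the chosen waypoint using a fixed routing table for $\mathcal G_d$.

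For nonnegative weights $D$ on pairs of vertices of $\bar V$, and for $q:\bar V\to\mathbb R$, define the *energy*
$$E_D(q)=\sum_{v,w}D(v,w)\,(q(v)-q(w))^2=q^\top\Lambda(D)\,q.$$
Here $\Lambda(D)$ is the symmetric Laplacian of $D$. A *potential for* $S\subseteq V$ is a function $q:\bar V\to[0,1]$ with $q=1$ on $S$ and $q(t)=0$.

**Proposition 3.** *For every waypoint strategy $g$ and every $S\subseteq V$, there is a potential $q$ for $S$ such that $g$ visits $S$ with probability at least $E_g(q)/2$.*

It thus suffices to find one flow $g$ under which every potential for every $S(p_a)$ has large energy.

### 4.2 A Linear Game for the Attacker

The constructions in this subsection and the next depend on a positive semidefinite matrix $X$ indexed by $\bar V$. Section 4.4 explains how to choose it.

**A metric and a clock.** The formula $d(v,w)^2=X_{vv}+X_{ww}-2X_{vw}$ defines a Euclidean pseudometric, and
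$$\langle X,\Lambda(D)\rangle=\sum_{v,w}D(v,w)\,d(v,w)^2.$$
Let $y$ be a route maximizing $\langle X,\Lambda(y)\rangle$, and let $K$ be the maximum. If $K=0$, then $d\equiv0$, because every vertex lies on a route. Define $\rho(v,v)=0$ and
$$\rho(v,w)^2=1+L\,d(v,w)^2/K\qquad(v\ne w),$$
reading $0/0$ as $0$. This is a metric, since it is the $\ell_2$-combination of the discrete metric and a multiple of $d$. It satisfies
$$d(v,w)^2\le(K/L)\,\rho(v,w)^2.\tag{1}$$

The *clock* $\phi(v)$ is the maximum of $\sum_i\rho(v_{i-1},v_i)^2$ over sequences $s=v_0\prec\dots\prec v_m=v$. Both $y$ and $\phi$ are found by longest-path computations in an acyclic graph. By construction,
$$\phi(t)\le2L,\qquad\text{and}\qquad 1\le\rho(v,w)^2\le\phi(w)-\phi(v)\ \text{ whenever }v\prec w.\tag{2}$$

**Windows and regions.** Let $J$ be the least integer with $25^J\ge2L$. For $0\le j\le J$, the *level-$j$ windows* are the nonempty sets
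$$\{v\in V:\ m\,25^j\le\phi(v)<(m+1)\,25^j\},\qquad m=0,1,2,\dots$$
Each level partitions $V$ and refines the next level. Windows of different levels are regarded as different objects, even when they are equal as sets.

Let $W_j(v)$ be the level-$j$ window containing $v$, and define the *region*
$$A_j(v)=\{w\in W_j(v):w\preceq v\}.$$
By (2),
$$\rho(w,v)<5^j\ \text{ for all }w\in A_j(v),\qquad\text{and}\qquad A_0(v)=\{v\}.\tag{3}$$

**The covering game.** The defender chooses nonnegative measures $\nu_0,\dots,\nu_J$ on $V$ such that $\nu_j(W)\le1$ for every level-$j$ window $W$. The *price* of the region $A_j(v)$ is $\nu_j(A_j(v))$.

The attacker chooses a path $p_a$ together with a *cover*. He has $\omega$ slots, initially empty, each of which can hold one region. Before each edge he may load new regions into any of the slots, paying the price of each region loaded. He may traverse $e$ only if the regions he holds cover $I(e)$. His payoff is
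$$r(p_a)\,(1-\text{total price paid}).$$
Every path has a cover, because each set $I(e)$ along it is an antichain and level-0 regions are singletons.

Covered paths correspond to paths in an acyclic graph of size $N^{O(\omega)}$. A node of this graph records the target, which is declared at the start, the current vertex, and the contents of the slots. The payoff is a sum over arcs of terms that are affine in $\nu$. The covering game is therefore a bilinear saddle-point problem between a flow polytope and the polytope of feasible $\nu$.

As with linear utilities, linear programming yields its value $\theta_X$, an optimal $\nu$, and an optimal attacker flow. Decomposing that flow into paths and discarding the covers gives an explicit mixed strategy $x_X$ in the original game.

**Proposition 4.** *In the original game, $x_X$ earns at least $\theta_X$ against every defender path.*

*Proof.* Fix $p_d$. For every level $j$ and every level-$j$ window that $p_d$ meets, let $\nu_j$ put unit mass on the first vertex of $p_d$ in that window. This choice of $\nu$ is feasible.

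Suppose that $p_d$ interdicts a covered path at a vertex $w$. Then $w\in A_j(v)$ for some loaded region. The first vertex $z$ of $p_d$ in $W_j(v)$ satisfies $z\preceq w\preceq v$, so that region has price 1. Hence every covered path earns at most $u(p_d,p_a)$ against $\nu$. The optimal attacker flow earns at least $\theta_X$ against $\nu$, which proves the claim. ∎

### 4.3 From Prices to an Electrical Network

Given feasible measures $\nu$, we build a weighted network $D$ on $\bar V$. For $j<J$ and $z\in V$, put
$$B_j(z)=\{w\in W_{j+1}(z):\ \rho(z,w)\le3\cdot5^{j+1}\}.$$
The network has the following *links*, whose weights add when they join the same pair.

- For $j<J$, each $z$ with $\nu_{j+1}(B_j(z))>0$ has a level-$j$ link to every $w\in B_j(z)$. Its weight is $\nu_j(z)\,\nu_{j+1}(w)/\nu_{j+1}(B_j(z))$.
- Each $z\in V$ has a level-$J$ link to $t$, of weight $\nu_J(z)$.

A link may join two vertices between which the defender cannot travel. As measured by $X$, however, the entire network is comparable to a single route. Put $\beta=900(J+1)$.

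**Proposition 5.** *The total weight of $D$ is at most $5L$, and $\langle X,\Lambda(D)\rangle\le\beta\,\langle X,\Lambda(y)\rangle$.*

The next statement is the core of the proof. It says that a chain with a low-energy potential has a cheap cover.

**Proposition 6.** *Let $C\subseteq V$ be a chain, and let $q$ be a potential for $C$. Then $C$ can be cut into consecutive pieces, each contained in a region, such that these regions have total price at most $16(J+1)\,E_D(q)$.*

Now build $D$ from an optimal $\nu$, and put $\gamma=16\omega(J+1)$. We claim that for every $p_a$ with $r(p_a)>0$ and every potential $q$ for $S(p_a)$,
$$\gamma\,E_D(q)\ \ge\ 1-\theta_X/r(p_a).\tag{4}$$

By Dilworth's theorem [1950], a finite poset with no antichain larger than $\omega$ can be partitioned into at most $\omega$ chains. Partition $S(p_a)$ in this way, apply Proposition 6 to each chain, and give each chain its own slot. A chain has at most one vertex in each layer, so its pieces occupy disjoint intervals of layers. The attacker loads the region of each piece just before entering the first layer of that piece. This is a cover of $p_a$ with total price at most $\gamma E_D(q)$. Since $\nu$ is optimal, the covered path earns at most $\theta_X$ against it, which gives (4).

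### 4.4 From Networks to a Patrol

Proposition 5 compares a network with a route in only one direction $X$. By varying $X$, Algorithm 1 makes the comparison hold on average in all directions, up to a small error.

Below, $\|\cdot\|$ is the Frobenius norm. For a symmetric matrix $Z$, the matrix $Z^+$ is obtained by replacing its negative eigenvalues by zero. Set
$$\mu=4\beta L,\qquad T=\lceil(2n\mu\gamma/\epsilon)^2\rceil,\qquad\alpha=2\beta\gamma.$$
Since $J=O(\log L)$, we have $\alpha=O(\omega\log^2L)$.

> **Algorithm 1: Approximation for LGSGs of shadow width at most $\omega$**
>
> 1. Set $Z_0\leftarrow0$.
> 2. For $\tau=1,\dots,T$:
>    - choose a rational positive semidefinite $X_\tau$ with $\|X_\tau-Z_{\tau-1}^+\|\le1$;
>    - compute from $X_\tau$ the route $y_\tau$, the metric and the windows;
>    - solve the covering game, obtaining its value $\theta_\tau$, the attacker strategy $x_\tau$ and optimal measures $\nu$;
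>    - build the network $D_\tau$ from $\nu$;
>    - set $Z_\tau\leftarrow Z_{\tau-1}+\Lambda(D_\tau)-\beta\Lambda(y_\tau)$.
> 3. Return $\theta=\max(0,\theta_1,\dots,\theta_T)$, a strategy $x_\tau$ with the largest $\theta_\tau$, and $g=\frac1T\sum_\tau y_\tau$.

*Proof of Theorem 1.* Property 1 follows from Proposition 4 and the fact that utilities are nonnegative.

For property 2, let $M_\tau=\Lambda(D_\tau)-\beta\Lambda(y_\tau)$. The norm of a Laplacian is at most twice the total weight of its network. Proposition 5 therefore gives
$$\|M_\tau\|\le10L+2\beta L\le\mu\qquad\text{and}\qquad\langle X_\tau,M_\tau\rangle\le0.$$
It follows that $\langle Z_{\tau-1}^+,M_\tau\rangle\le\mu$.

The quantity $\|Z^+\|$ is the distance from $Z$ to the cone of negative semidefinite matrices. Since $Z_{\tau-1}-Z_{\tau-1}^+$ belongs to that cone,
$$\|Z_\tau^+\|^2\le\|Z_{\tau-1}^++M_\tau\|^2\le\|Z_{\tau-1}^+\|^2+2\mu+\mu^2.$$
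Hence $\|Z_T^+\|\le2\mu\sqrt T$. For every $q:\bar V\to[0,1]$, we conclude that
$$\frac1T\sum_\tau E_{D_\tau}(q)-\beta E_g(q)=\frac{q^\top Z_Tq}{T}\le\frac{2n\mu}{\sqrt T}\le\frac\epsilon\gamma.\tag{5}$$

Fix $p_a$ with $r(p_a)>0$, and take the potential $q$ for $S(p_a)$ given by Proposition 3. Inequality (4) holds for this $q$ in every round, and $\theta_\tau\le\theta$. Combining it with (5) yields
$$\beta\gamma\,E_g(q)\ge1-\theta/r(p_a)-\epsilon.$$
The interdiction probability is at least $E_g(q)/2$, which proves property 2.

It remains to bound the running time. The number of rounds is polynomial in $N$, $\omega$ and $1/\epsilon$. To obtain $X_\tau$, compute a symmetric rational matrix within distance $1/(2n)$ of $Z_{\tau-1}^+$, and add $1/(2n)$ times the identity. Since $\|Z_{\tau-1}\|\le\mu T$, this takes polynomial time and the entries can be chosen of polynomial length. Only the rational values $\rho^2$ are needed, never $\rho$ itself. The covering game depends on $X_\tau$ only through the windows, so the bit lengths of $\nu$ and $D_\tau$ are bounded independently of the round. The total time is $N^{O(\omega)}\operatorname{poly}(1/\epsilon)$. ∎

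## 5 Conclusion

The defender's ability to follow the attacker changes the approximability of LGSGs with binary utilities. For equal target values and local interdiction, it permits an $O(\log^2L)$-approximation in polynomial time, although the attacker's best response stays inapproximable. Markovian equilibria can fail to exist on a common graph, but a patrol that remembers one waypoint attains our guarantee.

The guarantee is multiplicative in the interdiction probability and does not give an additive $\epsilon$-equilibrium. The constants and the running time are large, and we make no claim about practical performance. It remains open whether shadowable games admit a constant-factor approximation, and whether the running time must be exponential in $\omega$.

## Appendix A: Proofs

### Proof of Proposition 1

An instance of Minimum Label Path is a graph $H$ with terminals $a,b$ and an edge labeling with values in $\mathbb Z_k$. The objective $m^*$ is the least number of distinct labels on an $a$–$b$ path. For every fixed $\eta\in(0,1)$, it is NP-hard to approximate $m^*$ within $2^{\log^{1-\eta}N'}$, where $N'$ is the input length [Zhang et al., 2011]. Since $\eta$ is arbitrary, a polynomial increase in size preserves this statement.

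*Part 1.* Unroll $H$ for $|V(H)|$ steps, allowing unlabeled waiting at $b$, and keep only the walks from $a$ to $b$. Subdivide every labeled edge and move its label to the new vertex. Take $k$ copies of the resulting acyclic graph, and add $i$ to all labels in copy $i$. Attach a common source $s$ and a common target.

Place the vertices in distinct layers in topological order. Subdivide the edges with unlabeled vertices until each edge spans one layer. This defines $\mathcal G_a$.

The graph $\mathcal G_d$ consists of $k$ paths that share only $s$. Path $i$ visits all vertices labeled $i$, and uses new vertices in all other layers. This is possible because each layer contains at most one labeled vertex.

The uniform defender strategy interdicts every attacker path with probability at least $m^*/k$. Conversely, let the attacker follow an optimal path of $H$ in a uniformly random copy. Each defender path then interdicts him with probability exactly $m^*/k$. Hence $c=m^*/k$.

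*Part 2.* Add all attacker edges to $\mathcal G_d$. The game becomes shadowable. The uniform distribution over the original $k$ paths is still a defender strategy, and the least interdiction probability against it is still $m^*/k$.

*Part 3.* Let $H$ be a graph on $m$ vertices, and let each of the $m$ layers after $s$ be a copy of its vertex set. Both players may start anywhere. The defender may move along an edge of $H$ or wait, whereas the attacker may only wait. Thus $\mathcal E_a\subseteq\mathcal E_d$. We have $c=1$ exactly when some defender path interdicts all $m$ attacker paths, that is, when $H$ has a Hamiltonian path. ∎

### Proof of Proposition 3

Let $P$ be the transition matrix of the waypoint chain. Let $q(v)$ be the probability that the chain started at $v$ has a waypoint in $S$, counting $v$ itself. Then $q$ is a potential for $S$, and the patrol visits $S$ with probability at least $q(s)$.

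For $v\ne t$, put $\kappa(v)=q(v)-\sum_wP(v,w)q(w)$. This is zero outside $S$ and nonnegative on $S$. Flow conservation gives
$$\sum_{v,w}g(v,w)\,(F(v)-F(w))=F(s)-F(t)$$
for every function $F$. Taking $F=q$ shows that $\sum_{v\ne t}g(v)\kappa(v)=q(s)$.

Next take $F=q^2$, and use the identity $(a-b)^2=2a(a-b)-(a^2-b^2)$. We obtain
$$E_g(q)=2\sum_{v\ne t}g(v)\,q(v)\,\kappa(v)-q(s)^2\le2q(s).\qquad∎$$

### Proof of Proposition 5

For $j<J$ we have $25^j<2L$. By (2), the clock takes values in $[0,2L)$ on $V$, so there are at most $\lceil2L/25^j\rceil\le4L/25^j$ level-$j$ windows. Each has $\nu_j$-mass at most 1. The level-$j$ links therefore have total weight at most $4L/25^j$.

There is only one level-$J$ window, so the level-$J$ links have total weight at most 1. The total weight of $D$ is thus at most $\frac{25}{24}\cdot4L+1\le5L$.

A link $(z,w)$ of level $j<J$ has $\rho(z,w)^2\le225\cdot25^j$. A level-$J$ link has $\rho(z,t)^2\le2L$ by (2). Each level therefore contributes at most $900L$ to $\sum D(z,w)\rho(z,w)^2$. By (1),
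$$\langle X,\Lambda(D)\rangle\le\frac KL\cdot900(J+1)L=\beta K=\beta\,\langle X,\Lambda(y)\rangle.\qquad∎$$

### Proof of Proposition 6

Put $\delta=1/(2J+1)$. For $i\in\{0,\dots,J\}$, call a level-$j$ link $(z,w)$ *$i$-marked* if
$$q(z)\ge1-(i+j)\delta\qquad\text{and}\qquad q(w)\le1-(i+j+1)\delta.$$
Let $m_i$ be the total weight of the $i$-marked links.

**Step 1: choosing $i$.** If a link is marked for $k\ge1$ values of $i$, then $q$ drops by at least $k\delta$ across it. Its squared drop is then at least $k\delta^2$. Hence $\delta^2\sum_im_i\le E_D(q)$, and we may fix an index $i$ with
$$m_i\le\frac{(2J+1)^2}{J+1}\,E_D(q)\le4(J+1)\,E_D(q).\tag{6}$$
It suffices to find pieces whose regions have total price at most $4m_i$.

**Step 2: choosing the pieces.** Call a vertex $z$ *$j$-hot* if $q(z)\ge1-(i+j)\delta$. Let $W$ be a level-$j$ window that meets $C$, and let $v_W$ be the last vertex of $C\cap W$. Because $C$ is a chain,
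$$C\cap W\subseteq A_j(v_W).$$
Define
$$H_W=\{z\in W:\ z\text{ is }j\text{-hot and }\rho(z,v_W)\le5^{j+1}\}.$$
Call $W$ *good* if
$$\nu_j(A_j(v_W))\le2\,\nu_j(H_W).\tag{7}$$
Every level-0 window meeting $C$ is good, since $q(v_W)=1$ and therefore $A_0(v_W)=\{v_W\}\subseteq H_W$.

For each vertex of $C$, *select* the good window of highest level that contains it. Since the windows are nested, distinct selected windows are disjoint. They cover $C$, and they cut it into consecutive pieces because $\phi$ increases along $C$. For a selected window $W$ of level $j$, assign the region $A_j(v_W)$ to the piece $C\cap W$.

**Step 3: charging the prices.** Let $W$ be a selected window of level $j$, and let $z\in H_W$. We claim that the $i$-marked level-$j$ links leaving $z$ have total weight at least $\nu_j(z)/2$.

Suppose first that $j=J$. The link $(z,t)$ has weight $\nu_J(z)$. It is $i$-marked, because $z$ is $J$-hot and $q(t)=0\le1-(i+J+1)\delta$.

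Now suppose that $j<J$. Let $W'$ be the level-$(j+1)$ window containing $W$, and put $\sigma=5^{j+1}$. The window $W'$ meets $C$, and it is not good, since $W$ was selected. We have $v_W\in A_{j+1}(v_{W'})$, so (3) and the definition of $H_W$ give
$$\rho(z,v_{W'})\le\rho(z,v_W)+\rho(v_W,v_{W'})\le2\sigma.$$
This has two consequences.

- Every vertex of $A_{j+1}(v_{W'})$ is within $\sigma$ of $v_{W'}$, and hence within $3\sigma$ of $z$. Thus $A_{j+1}(v_{W'})\subseteq B_j(z)$.
- Every vertex of $B_j(z)$ is within $5\sigma=5^{j+2}$ of $v_{W'}$. Thus every $(j+1)$-hot vertex of $B_j(z)$ belongs to $H_{W'}$.

Since $W'$ is not good,
$$\nu_{j+1}(B_j(z))\ \ge\ \nu_{j+1}(A_{j+1}(v_{W'}))\ >\ 2\,\nu_{j+1}(H_{W'}).$$
So $B_j(z)$ has positive $\nu_{j+1}$-mass, and more than half of that mass lies on vertices that are not $(j+1)$-hot. The level-$j$ links from $z$ to those vertices are $i$-marked, and their total weight is at least $\nu_j(z)/2$. This proves the claim.

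The selected windows are disjoint, so no link is counted twice. Write $j(W)$ for the level of $W$. By (7) and the claim,
$$\sum_{W\text{ selected}}\nu_{j(W)}\big(A_{j(W)}(v_W)\big)\ \le\ 2\sum_{W\text{ selected}}\nu_{j(W)}(H_W)\ \le\ 4m_i.$$
Together with (6), this proves the proposition. ∎

### Proof of Corollary 1

A graph search decides whether some attacker path has $S(p_a)=\emptyset$. If one does, return that path, $U=0$ and any waypoint strategy.

Otherwise, the defender can choose a uniformly random vertex of $V$ and a path through it, which shows that $c\ge1/n$. Apply Theorem 1 with $\epsilon=1/(2n)$, and put $U=1-\theta$. By property 1, $x_a$ is interdicted with probability at most $U$. Hence $U\ge c\ge2\epsilon$. By property 2, $g$ interdicts every path with probability at least $(U-\epsilon)/\alpha\ge U/(2\alpha)$.

Against $k$ defenders, the union bound shows that $x_a$ is interdicted with probability at most $\min(1,kU)$. Conversely, $k$ independent copies of $g$ interdict every path with probability at least
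$$1-e^{-kU/(2\alpha)}\ \ge\ \tfrac12\min\!\big(1,\,kU/(2\alpha)\big)\ \ge\ \min(1,kU)/(4\alpha).\qquad∎$$

### Proof of Corollary 2

Property 1 gives $\theta\le\theta^*$. Fix a path with target value $r>0$, and put $b=1-\theta/r-\epsilon$, so that $b\le1$.

If $b\le0$, the payoff of the path is at most $r\le\theta+\epsilon r$. If $b>0$, property 2 shows that all the patrols miss the path with probability at most
$$(1-b/\alpha)^{\alpha\ln(1/\epsilon)}\le\epsilon^b\le1-b+b\epsilon\le\theta/r+2\epsilon.$$
The middle inequality follows from the convexity of $b\mapsto\epsilon^b$ on $[0,1]$. In both cases the expected payoff is at most $\theta^*+2\epsilon r_{\max}$. ∎
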